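# Single-Commodity Multipath Routing within 1+ε of the K-Path Optimum on O(K⁴ log(1/ε)) Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spreading traffic over more paths lowers congestion, but every path must be set up and maintained. For a single commodity in a directed network, Banner and Orda showed that about $K/\varepsilon$ paths suffice to come within a factor $1+\varepsilon$ of the least congestion attainable with $K$ paths. We reduce the dependence on $1/\varepsilon$ from linear to logarithmic. With $K$ part of the input, a polynomial-time algorithm achieves the factor $1+\varepsilon$ on $O(K^4\log(1/\varepsilon))$ paths, for any $\varepsilon\le1/2$. For integer capacities of at most $C$, it attains the $K$-path optimum itself on $O(K^5+K^4\log C)$ paths. For fixed $K$ and fixed $\varepsilon\le1/3$, a second polynomial-time algorithm needs only $2K\log_2(1/\varepsilon)$ paths. Finally, we improve the constant in the original trade-off for every $K$ and every budget of at least $K$ paths.

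**Keywords:** Routing, Congestion, Splittable Flows, Bicriteria Approximation.

## 1. Introduction

A multipath routing scheme relieves loaded links by dividing a demand among several paths. Since routers keep state for each path, the number of paths is a resource in its own right. This leads to the *K-Path Routing* problem: route a demand over at most $K$ paths with the least congestion.

Earlier studies established that the problem is intractable and approximated it with paths of *equal* value. In [2], Baier, Köhler and Skutella obtained the factor 2 in this way. They also obtained the factor $3/2$ for $K=2,3$, and showed that it is optimal for $K=2$ unless P = NP. In [3], factors below $6/5$ were shown to be NP-hard for every $K\ge2$. Better guarantees were obtained in [4]; however, they require bounded treewidth.

For general networks, Banner and Orda [1, Corollary 4.1] traded paths for congestion: for every $r\ge1$, they achieve the factor $1+1/r$ on $\lceil rK\rceil$ paths. We know of no published improvement of this trade-off. The related problem of decomposing a given flow was considered in [5], where all but an $\varepsilon$ fraction of the flow is covered by $O(1/\varepsilon^2)$ times the optimal number of paths. In [6], exact decompositions are approximated within a factor logarithmic in the flow values; however, that factor also depends on the widths of the (acyclic) network.

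Equal values cannot do much better than $1+1/r$. Indeed, consider $K$ disjoint routes, one of capacity $P$ and the others of capacity 1. Together they carry $P+K-1$ units, whereas at most $P$ paths of equal value carry at most $P$ units. Accordingly, we route over paths of several different values, and coordinate them so that the capacity wasted by coarse paths is recovered by finer ones.

### Our Results

All results concern one commodity in a directed network. Let $\alpha^*$ be the least congestion attainable with $K$ paths.

Our main result is a polynomial-time algorithm, with $K$ part of the input, that achieves congestion $(1+\varepsilon)\alpha^*$ on $O(K^4\log(1/\varepsilon))$ paths for any $\varepsilon\le1/2$ (Corollary 3.1). In the terms of [1], the excess congestion drops from $1/r$ to $2^{-\Omega(r/K^3)}$ once $r$ exceeds a sufficiently large multiple of $K^3$. For integer capacities of at most $C$, the algorithm achieves congestion at most $\alpha^*$ on $O(K^5+K^4\log C)$ paths (Corollary 3.2). It therefore also applies to the dual problem of minimizing the number of paths, without violating the congestion bound.

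This result improves on $K/\varepsilon$ only when $\varepsilon=O(K^{-3})$, so we add two results for smaller budgets.

- For fixed $K$ and fixed $\varepsilon\le1/3$, we achieve the factor $1+\varepsilon$ on $2K\log_2(1/\varepsilon)$ paths (Theorem 4.2). Thus $1+1/r$ becomes $1+2^{-r/2}$ for $r\ge4$. The running time is a polynomial whose degree depends on $K$ and $\varepsilon$.
- For all $K$ and all $r\ge1$, we achieve the factor $1+\kappa(r)/r$ on $\lceil rK\rceil$ paths in polynomial time (Theorem 5.1). Here $\kappa(r)\le19/20$, and $\kappa(r)$ tends to $2/3$.

Several ingredients come from earlier work. Rounding to a common unit is from [1], [2], and rounding one scale at a time is familiar from unsplittable flows [7], [8]. Section 4 follows [4] in choosing the path values before the routes. It also relies on the lattice of minimum cuts [10] and on dynamic programming over small cuts, an idea used in [9] for paths that share few links.

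### Organization

Section 2 formulates the problems and reduces them to integer capacities. Section 3 establishes the main result. Section 4 treats fixed $K$, and Section 5 treats arbitrary path budgets. Section 6 lists open questions.

## 2. Model and Problems Formulation

A *network* is a directed graph $G(V,E)$ with $M$ links and positive integer capacities $c_e\le C$. It has a source $s$ and a target $t\ne s$ that is reachable from $s$. A *path* is a simple directed path from $s$ to $t$. We write $x^+=\max\{x,0\}$.

**Definition 2.1** A *path flow* assigns nonnegative values to paths, and its *value* is their sum. The *load* $x_e$ of a link is the sum of the values of the paths through it. The *network congestion factor* is $\max_e x_e/c_e$.

For $S\subseteq V$, let $O(S)$ and $I(S)$ be the sets of links that leave and enter $S$. A *cut* is a set $S$ with $s\in S$ and $t\notin S$. For a vector $x$ and a set $A$, write $x(A)=\sum_{a\in A}x_a$. A flow $x$ of value $|x|$ satisfies $x(O(S))-x(I(S))=|x|$ for every cut.

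**Problem KPR (K-Path Routing)** Given are a network, a demand $\gamma>0$ and an integer $K\ge1$. Among path flows of value $\gamma$ on at most $K$ paths, find one with the least network congestion factor $\alpha^*$.

**Problem MPR (Minimum Paths for Routing)** Given are a network, a demand $\gamma>0$ and an attainable congestion bound $\alpha$. Find a path flow of value $\gamma$ that meets the bound on the least number $K^*$ of paths.

With $M$ paths, a scaled maximum flow gives the least congestion of any flow [1]. Hence we assume that $K<M$. We repeatedly use the following form of the integral max-flow min-cut theorem [11].

**Fact 2.1** Suppose that all capacities are nonnegative multiples of $\eta>0$ and that every cut has capacity at least $d\ge0$. Then $\lceil d/\eta\rceil$ paths of value $\eta$, not necessarily distinct, fit within the capacities. They can be found in polynomial time.

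**Definition 2.2** Given capacities $u$, an *$(n,K)$-routing* is a path flow of value $n$ on at most $K$ paths whose loads are at most $u$. It is *integral* if all path values are integers.

**Definition 2.3** An *$(n,K)$-test* receives integer capacities $0\le u_e\le n$. It either fails or returns a path flow of value at least $n$ with loads at most $u$. It must not fail if an integral $(n,K)$-routing exists.

**Lemma 2.1** Let $n\ge1$ be an integer. With $O(M\log(2n))$ calls to an $(n,K)$-test, one can route $\gamma$ with congestion at most $(1+K/n)\alpha^*$, using only the paths returned by one call.

**Proof** Let $\sigma=\gamma/n$ and $u_e(\alpha)=\min\{n,\lfloor\alpha c_e/\sigma\rfloor\}$. A success of the test on $u(\alpha)$ gives, after scaling, a routing of $\gamma$ with congestion at most $\alpha$.

Multiply an optimal solution by $1+K/n$. In units of $\sigma$, its value is $n+K$. Rounding its path values down loses at most $K$ units. Hence $u(\alpha)$ admits an integral $(n,K)$-routing for all $\alpha\ge(1+K/n)\alpha^*$.

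The vector $u(\alpha)$ changes only at the points $i\sigma/c_e$, $1\le i\le n$. Let $i_0\sigma/c_{e_0}$ be the last such point not exceeding $(1+K/n)\alpha^*$. The test succeeds at this point and at all larger ones.

For each link $e$ for which $i=n$ succeeds, bisect over $i\in\{0,\dots,n\}$, keeping a failing lower end and a succeeding upper end. For $e=e_0$, the lower end stays below $i_0$, so the search ends with a success at some $i\le i_0$. Return the best result over all links. ■

## 3. Solution of Problem KPR by Scale Routing

In this section we construct a test that uses $O(K^4\log(2n))$ paths. Throughout, $n\ge1$ and $0\le u_e\le n$ are integers.

The main idea is as follows. A flow $x$ consumes $|x|+x(I(S))$ units of the capacity of a cut $S$. Hence rounding $x$ to coarse paths can waste capacity only on cuts that it crosses *backward*. On the other hand, a cut that is crossed backward by a wide path of a feasible solution must have much spare capacity. We therefore forbid wide paths to use any link that enters a nearly saturated cut. A linear program then reserves enough of the spare capacity for each scale to absorb the rounding error of the scale above it.

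Set
$$Q=64(K+1)^2,\qquad J=\lfloor\log_Q n\rfloor,\qquad \theta_0=0,\qquad \theta_j=Q^j\quad(1\le j\le J+1).$$

### 3.1 Which links may carry wide paths?

**Definition 3.1** Let $E_0=E$. For $j=1,\dots,J$ and a cut $S$, let
$$b_j(S)=\sum_{e\in O(S)\cap E_{j-1}}\bigl(u_e-(K+1)\theta_{j-1}\bigr)^+ .$$
The set $E_j$ consists of the links $e\in E_{j-1}$ such that $u_e\ge\theta_j$, and $b_j(S)\ge n+\theta_j/2$ for every cut $S$ with $e\in I(S)$.

Membership in $E_j$ is decided by one minimum cut computation, in which the head of $e$ is forced into $S$ and its tail is forced out.

**Lemma 3.1** Consider an $(n,K)$-routing with paths $p_i$ and values $f_i$. For $0\le j\le J$, if $f_i\ge\theta_j$ then $p_i\subseteq E_j$.

**Proof** We use induction on $j$; the case $j=0$ is trivial. Let $d=(K+1)\theta_{j-1}$, and let $g$ be the flow that sends $(f_i-d)^+$ along each $p_i$. By induction, $g$ is supported on $E_{j-1}$. Moreover, $g_e\le(u_e-d)^+$ for every link, and $|g|\ge n-Kd$.

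Let $f_i\ge\theta_j$ and $e\in p_i$. Then $e\in E_{j-1}$ and $u_e\ge\theta_j$. If $e\in I(S)$, then $g(I(S))\ge\theta_j-d$. Therefore
$$b_j(S)\ge g(O(S))\ge n+\theta_j-(K+1)^2\theta_{j-1}\ge n+\theta_j/2 .$$
Thus $e\in E_j$. ■

### 3.2 Linear Programming Formulation

For each scale $j=0,\dots,J$, the program in Fig. 3.1 chooses a share $v_j\ge0$ of the demand and a share $a^j_e\ge0$ of each link $e\in E_j$. We put $a^j_e=0$ for $e\notin E_j$.

$$
\begin{aligned}
&\textstyle\sum_j a^j_e\le u_e &&\forall e\in E &&(1)\\
&\textstyle\sum_j v_j=n,\qquad v_j\le K\theta_{j+1} &&\forall j &&(2)\\
&a^j(O(S))\ge v_j &&\forall j,\ \forall\text{ cuts } S &&(3)\\
&a^{j-1}_e\ge\theta_j/8 &&\forall j\ge1,\ \forall e\in E_j &&(4)\\
&a^{j-1}(O(S))\ge v_{j-1}+\theta_j/8 &&\forall j\ge1,\ \forall\text{ cuts } S \text{ with } I(S)\cap E_j\ne\emptyset &&(5)
\end{aligned}
$$

*Fig. 3.1 Program SR*

Constraints (1)–(3) state that each scale can route its demand within its own share of the network. Constraints (4) and (5) give scale $j-1$ a reserve wherever the rounding of scale $j$ may cause damage. Constraints (3) and (5) are separated by minimum cut computations, so the program is solvable in polynomial time [12].

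**Lemma 3.2** If an $(n,K)$-routing exists, then Program SR is feasible.

**Proof** We first split every number $x\in[0,n]$ among the scales. If $\theta_h\le x<\theta_{h+1}$, define
$$\varphi_j(x)=\frac{\theta_{j+1}}4\quad(j<h),\qquad \varphi_h(x)=x-\sum_{j<h}\frac{\theta_{j+1}}4,\qquad \varphi_j(x)=0\quad(j>h).$$
Since $\theta_1+\dots+\theta_h\le2\theta_h$, we have $\varphi_h(x)\ge x/2$. Hence $\sum_j\varphi_j(x)=x$ and $0\le\varphi_j(x)\le\theta_{j+1}$. Moreover, $\varphi_j(x)\ge\min\{x,\theta_{j+1}\}/4$ whenever $x\ge\theta_j$. This last inequality implies the following property.

(∗) If some numbers in $[\theta_{j-1},n]$ add up to at least $\theta_j/2$, then their $\varphi_{j-1}$-values add up to at least $\theta_j/8$.

Let the routing have paths $p_i$ and values $f_i$, and let $\rho_e$ be the unused capacity of link $e$. The *items* of $e$ are $\rho_e$ and the values $f_i$ with $e\in p_i$. There are at most $K+1$ of them, and they add up to $u_e$. Define
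$$v_j=\sum_i\varphi_j(f_i),\qquad a^j_e=\varphi_j(\rho_e)+\sum_{i:\,e\in p_i}\varphi_j(f_i)\quad(e\in E_j).$$
Constraints (1) and (2) are immediate.

Fix a cut $S$, and let $m_i=|p_i\cap O(S)|\ge1$. By Lemma 3.1, $\varphi_j(f_i)>0$ implies $p_i\subseteq E_j$. Therefore
$$a^j(O(S))-v_j=\sum_i(m_i-1)\varphi_j(f_i)+\sum_{e\in O(S)\cap E_j}\varphi_j(\rho_e).\tag{6}$$
This proves (3).

Now fix $j\ge1$, and call an item *large* if it is at least $\theta_{j-1}$. The large items of a link $e$ add up to at least $(u_e-(K+1)\theta_{j-1})^+$. For $e\in E_j$ this is at least $\theta_j/2$, so (∗) proves (4).

Finally, suppose that $I(S)\cap E_j\ne\emptyset$. The large items of the links in $O(S)\cap E_{j-1}$ add up to at least $b_j(S)\ge n+\theta_j/2$. Remove one copy of each large $f_i$. This removes at most $n$, so
$$\sum_{i:\ f_i\text{ large}}(m_i-1)f_i+\sum_{e\in O(S)\cap E_{j-1}:\ \rho_e\text{ large}}\rho_e\ \ge\ \theta_j/2 .$$
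Property (∗) and equation (6), applied to scale $j-1$, prove (5). ■

### 3.3 Algorithm SR

The algorithm, specified in Fig. 3.2, processes the scales from coarse to fine. Scale $j$ uses paths of value $\eta_j$, where
$$\eta_0=1,\qquad \eta_j=\frac{\theta_j}{64(K+1)}=(K+1)Q^{j-1}\quad(j\ge1).$$
All these values are integers. Write $\bar a^j=\sum_{i\ge j}a^i$ and $\bar v_j=\sum_{i\ge j}v_i$.

> **Algorithm SR** $(G,u,n,K)$
>
> 1. Compute $E_0,\dots,E_J$.
> 2. Solve Program SR. If it is infeasible, **return Fail**.
> 3. Set $X^{J+1}\leftarrow0$. For $j=J,J-1,\dots,0$:
>    - a. Set $R^j\leftarrow\bar a^j-X^{j+1}$ and $d_j\leftarrow(\bar v_j-|X^{j+1}|)^+$.
>    - b. Round each $R^j_e$ up to a multiple of $\eta_j$. Within these capacities, find $\lceil d_j/\eta_j\rceil$ paths of value $\eta_j$.
>    - c. Let $X^j$ be the sum of $X^{j+1}$ and the flow on these paths.
> 4. **Return** all the paths found.

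*Fig. 3.2 Algorithm SR*

**Theorem 3.1** Algorithm SR runs in time polynomial in the size of $G$ and in $\log n$. It does not fail if an $(n,K)$-routing exists, integral or not. Whenever it does not fail, it returns a path flow of value at least $n$, with loads at most $u$, on at most
$$2^{12}(K+1)^4(1+\log_Q n)$$
paths.

**Proof** By Lemma 3.2, it suffices to analyze step 3 for a feasible solution of the program. We show by downward induction on $j$ that step 3b can be carried out, and that
$$X^j\text{ is supported on }E_j,\qquad |X^j|\ge\bar v_j,\qquad X^j_e\le\bar a^j_e+\eta_j\quad\forall e.\tag{7}$$
The vector $R^j$ vanishes outside $E_j$, and $d_j\le v_j$. Hence, by Fact 2.1, it is enough to show that $R^j\ge0$ and that $R^j(O(S))\ge d_j$ for every cut $S$. For $j=J$, this is constraint (3).

Let $j<J$, and write $R^j=a^j+(\bar a^{j+1}-X^{j+1})$. The second term vanishes outside $E_{j+1}$. On $E_{j+1}$ it is at least $-\eta_{j+1}$ by (7), while $a^j_e\ge8(K+1)\eta_{j+1}$ by (4). Thus
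$$R^j\ge\Bigl(1-\frac1{8(K+1)}\Bigr)a^j\ge0.\tag{8}$$
Consider now a cut $S$.

*Case 1: $I(S)\cap E_{j+1}=\emptyset$.* The flow $X^{j+1}$ does not cross $S$ backward, so $X^{j+1}(O(S))=|X^{j+1}|$. By (3), $R^j(O(S))\ge\bar v_j-|X^{j+1}|$. Since also $R^j\ge0$, we get $R^j(O(S))\ge d_j$.

*Case 2: $I(S)\cap E_{j+1}\ne\emptyset$.* By (2), $v_j+\theta_{j+1}/8\le(K+1)\theta_{j+1}$. Together with (8) and (5), this gives
$$R^j(O(S))\ge\Bigl(1-\frac1{8(K+1)}\Bigr)\Bigl(v_j+\frac{\theta_{j+1}}8\Bigr)\ge v_j\ge d_j .$$
This completes the induction, and in particular $|X^0|\ge n$.

We turn to the capacities. The number $u_e-X^1_e$ is an integer, and by (1) it is at least $R^0_e$. Hence it is at least $\lceil R^0_e\rceil$, and so $X^0\le u$.

Finally, scale $j$ uses at most
$$\lceil v_j/\eta_j\rceil\le K\theta_{j+1}/\eta_j\le64K(K+1)Q\le2^{12}(K+1)^4$$
paths, and there are $J+1$ scales. The algorithm performs polynomially many maximum flow computations and solves one linear program. ■

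### 3.4 Approximation Scheme for Problem KPR

Algorithm SR is an $(n,K)$-test. Applying Lemma 2.1 with $n=\lceil K/\varepsilon\rceil$ gives the main result.

**Corollary 3.1** Given are an instance of Problem KPR and a rational $\varepsilon\in(0,1/2]$. In time polynomial in the input size, one can route the demand with congestion at most $(1+\varepsilon)\alpha^*$ on $O(K^4\log(1/\varepsilon))$ paths. ■

Since Theorem 3.1 does not require the routing to be integral, the error can also be removed altogether.

**Corollary 3.2** Given an instance of Problem KPR, one can route the demand in polynomial time with congestion at most $\alpha^*$ on $O(K^5+K^4\log C)$ paths.

**Proof** Let $F=\gamma/\alpha^*$. This is the largest value that $K$ paths can carry within the capacities $c$, so $1\le F\le KC$. Once the optimal paths are fixed, $F$ is the optimum of a linear program with $K$ variables, a 0/1 matrix and an integer right-hand side. By Cramer's rule, its denominator is at most $D=K^K$.

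To *try* a rational $z=n/q$, run Algorithm SR with demand $n$ and capacities $\min\{qc_e,n\}$. This succeeds whenever $z\le F$. Every success yields a flow of value at least $z$ within the capacities $c$.

Bisect the interval $[1,KC+1]$, moving the lower end on a success and the upper end on a failure. The upper end always exceeds $F$. Stop when the length is less than $1/D^2$. The interval now contains at most one fraction with denominator at most $D$. Find it by continued fractions [12], if it exists, and try it.

Either the lower end is at least $F$, or this fraction equals $F$. In both cases some $z\ge F$ has succeeded, and scaling its flow to the value $\gamma$ gives congestion at most $\alpha^*$. All numerators tried are at most $2KC(KC+1)D^2$, so $\log_Q n=O(K+\log C)$. ■

### 3.5 Problem MPR

Apply Corollary 3.2 for $K=1,2,\dots,M-1$, and stop as soon as the congestion bound is met. If $K^*<M$, this happens for some $K\le K^*$. Otherwise a scaled maximum flow on at most $M$ paths will do.

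**Corollary 3.3** Given an instance of Problem MPR, one can meet the congestion bound in polynomial time on $O((K^*)^5+(K^*)^4\log C)$ paths. ■

## 4. Solution of Problem KPR for Fixed K

In this section we replace the factor $K^4$ by $2K$, at the cost of a much larger running time. We write each optimal path value in base 2 with the digits 1 and 2. As no digit is zero, a link that carries a coarse path also has room for one path of every finer value. This property makes it possible to route the different values exactly.

### 4.1 Problem LF (Layered Flow)

**Definition 4.1** Let $\tau_1,\dots,\tau_L$ be positive integer weights, and let $y=(y^1,\dots,y^L)$ be a nonnegative integer vector. Let $h$ be the last index with $y^h>0$, or $h=0$ if there is none. The *charge* of $y$ is
$$\chi(y)=\sum_{l\le h}\tau_l\max\{1,y^l\}.$$

**Problem LF** Given are a directed graph $G(V,E)$, integer capacities $u_e\ge0$, weights $\tau_1,\dots,\tau_L$, an integer $P\ge1$, and integer supply vectors $b^1,\dots,b^L$ on $V$. Find integers $0\le y^l_e\le P$ such that $y^l$ has net outflow $b^l(v)$ at each node $v$, and $\chi(y_e)\le u_e$ on each link, or report that there are none.

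Let $B\ge1$ be an integer with $\sum_v|b^l(v)|\le B$ for all $l$. Links with $u_e<\tau_1$ cannot be used, and we delete them. Let $\chi'$ denote the charge for the layers $2,\dots,L$. On each remaining link, the capacity constraint is equivalent to
$$\tau_1\max\{1,y^1_e\}+\chi'(y^2_e,\dots,y^L_e)\le u_e.\tag{9}$$
Thus layer 1 interacts with the other layers only on links where $y^1_e\ge2$. We show that these links can be confined to a chain of small cuts.

**Definition 4.2** A *supply node* is a node $v$ with $b^1(v)>0$. A set $S\subseteq V$ is *anchored* if $|O(S)|\le B$ and every node of $S$ is reachable, within $S$, from a supply node of $S$.

An anchored set consists of the nodes reachable from its supply nodes after $O(S)$ is deleted. Hence there are at most $2^B(M+1)^B$ anchored sets, and they can be enumerated.

**Lemma 4.1** A feasible instance has a solution $y$ and a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_q=V$ such that $S_0,\dots,S_{q-1}$ are anchored, and every link with $y^1_e\ge2$ leaves some $S_i$.

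**Proof** Take any solution $\tilde y$. Choose a minimal integer vector $k$ subject to $1\le k_e\le\max\{1,\tilde y^1_e\}$ and
$$k(O(S))\ge b^1(S)\qquad\forall S\subseteq V.$$
By the max-flow min-cut theorem, there is an integer flow $y^1\le k$ with supplies $b^1$. By (9), substituting it for $\tilde y^1$ yields a solution $y$.

Call $S$ *tight* if $k(O(S))=b^1(S)$. The sets $\emptyset$ and $V$ are tight. By submodularity, tight sets are closed under union and intersection. The flow $y^1$ vanishes on every link that enters a tight set. Fix a maximal chain of tight sets.

Let $y^1_e\ge2$. By the minimality of $k$, the link $e$ leaves some tight set $Z$. Suppose that both ends of $e$ lie in $S'\setminus S$ for consecutive members $S\subsetneq S'$ of the chain. Then $(Z\cap S')\cup S$ is a tight set strictly between them, a contradiction. So some member separates the ends of $e$. Since $e$ cannot enter that member, it leaves it.

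It remains to anchor the chain. For a member $S$, let $S^\circ$ be the set of nodes reachable within $S$ from the supply nodes of $S$. Then $O(S^\circ)\subseteq O(S)$, and
$$k(O(S^\circ))\ge b^1(S^\circ)\ge b^1(S)=k(O(S)).$$
As $k\ge1$, it follows that $O(S^\circ)=O(S)$. Also $|O(S)|\le b^1(S)\le B$. The map $S\mapsto S^\circ$ preserves inclusion. Apply it to all members, remove repetitions, and append $V$ if needed. ■

### 4.2 Solving Problem LF

**Theorem 4.1** For fixed $L$, $P$ and $B$, Problem LF is solvable in polynomial time.

**Proof** We use induction on $L$; the case $L=0$ is trivial.

A *state* is a pair $(S,\psi)$, where $S$ is anchored or equals $V$. The function $\psi$ assigns to each link of $O(S)\cup I(S)$ a vector in $\{0,\dots,P\}^L$ of charge at most $u_e$, subject to
$$\psi^l(O(S))-\psi^l(I(S))=b^l(S)\qquad\forall l.$$
Since $\psi^l(O(S))\le BP$, the entries of $\psi^l$ add up to at most $2BP+B$. Hence there are $(M+1)^{O(LBP)}$ states.

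Consider two states $(S,\psi)$ and $(S',\psi')$ with $S\subsetneq S'$ that agree on their common links. Let $W=S'\setminus S$. Every link with exactly one end in $W$ has a prescribed vector. Subtract the net outflows on these links from the supplies, obtaining residual supplies $\hat b^l$ on $W$. Draw an arc from the first state to the second if both of the following hold in the subgraph induced by $W$:

a. The supplies $\hat b^1$ can be routed with unit capacities.

b. Problem LF is feasible for the layers $2,\dots,L$, with supplies $\hat b^l$ and capacities $u_e-\tau_1$.

Condition (a) is a maximum flow problem. Condition (b) is decided recursively, with the supply bound $B+2(2BP+B)=B(4P+3)$.

A sequence of arcs from the state of $\emptyset$ to the state of $V$ yields a solution. Indeed, a link inside a block $W$ receives its vector from (a) and (b), and satisfies (9). Any other link crosses consecutive sets of the chain, and these all assign it the same vector. The supplies are met by the definition of $\hat b^l$.

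Conversely, the solution and chain of Lemma 4.1 give such a sequence, because $y^1_e\le1$ inside every block. Thus it suffices to search the graph of states. Unrolling the recursion bounds the degree of the running time by $O(BL^2P(4P+3)^L)$. ■

### 4.3 Approximation Scheme for Fixed K

**Theorem 4.2** Fix $K$ and $\varepsilon\in(0,1/3]$. Given an instance of Problem KPR, one can route the demand in polynomial time with congestion at most $(1+\varepsilon)\alpha^*$ on at most $2K\log_2(1/\varepsilon)$ paths.

**Proof** Set
$$n=\lceil K/\varepsilon\rceil,\qquad P=\lfloor2K\log_2(1/\varepsilon)\rfloor,\qquad L=\lfloor\log_2(n+1)\rfloor,\qquad \tau_l=2^{l-1}.$$
By Lemma 2.1, it suffices to give an $(n,K)$-test that uses at most $P$ paths.

Enumerate all nonnegative integers $m_1,\dots,m_L$ with $\sum_l m_l\le P$ and $\sum_l\tau_lm_l=n$. For each choice, solve Problem LF with $b^l(s)=m_l$, $b^l(t)=-m_l$, zero supplies elsewhere, and $B=2P$. If a solution is found, extract $m_l$ paths of value $\tau_l$ from each layer $l$. The load of a link is at most its charge, so these paths respect the capacities.

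We show that some choice succeeds if an integral $(n,K)$-routing exists. Every integer $f\ge0$ can be written as $\sum_{l=1}^h d_l2^{l-1}$ with $d_l\in\{1,2\}$: choose $d_1$ with the parity of $f$, and continue with $(f-d_1)/2$ until zero is reached. If $k$ of the digits equal 2, then the digit sum is $h+k$, and
$$f\ge(2^h-1)+(2^k-1)\ge2\cdot2^{(h+k)/2}-2.$$
Hence $h\le L$ when $f\le n$, and the digit sum is at most $2\log_2(1+f/2)$.

Expand each path value in this way, and give layer $l$ as many copies of the path as its $l$-th digit. On every link, the nonzero layers form an initial segment, so the charge equals the original load. By concavity, the total number of copies is at most
$$2K\log_2\Bigl(1+\frac n{2K}\Bigr)\le2K\log_2\Bigl(\frac32+\frac1{2\varepsilon}\Bigr)\le2K\log_2\frac1\varepsilon .$$
This number is an integer, so it is at most $P$. ■

## 5. Solution of Problem KPR for Arbitrary Path Budgets

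We now let $K$ be part of the input again, and improve the constant of [1] by using two path values. Define
$$\kappa(r)=\min\Bigl\{\frac{19}{20},\ \frac23+\frac2{\lfloor r^{1/4}\rfloor}\Bigr\}.$$

**Theorem 5.1** Given are an instance of Problem KPR and a rational $r\ge1$. In polynomial time, one can route the demand with congestion at most $(1+\kappa(r)/r)\alpha^*$ on at most $\lceil rK\rceil$ paths.

Let $P=\lceil rK\rceil$. We may assume that $P<M$. Since $\kappa(r)/r$ is decreasing, we may also assume that $r=P/K$. Scale the demand so that $\gamma=P$, and put $\kappa=\kappa(r)$ and $\bar\alpha=(1+\kappa/r)\alpha^*$.

The capacities $\bar\alpha c$ carry $K$ paths whose values $f_1,\dots,f_K\ge0$ add up to $P+\kappa K$. Write $\langle\cdot\rangle$ for the average over these $K$ values, so that $\langle f\rangle=r+\kappa$. The algorithm runs the two procedures below and returns the better result. The values $f_i$ are used only in the analysis.

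### 5.1 Procedure Equal

For each $n\le P$, this procedure finds the least congested routing on $n$ paths of value $P/n$, as in [1], [2]. It does so by applying Fact 2.1 at all congestion values $iP/(nc_e)$, $1\le i\le n$.

Suppose that $\langle f\bmod\lambda\rangle\le\kappa$ for some $\lambda\ge1$. Then $\sum_i\lambda\lfloor f_i/\lambda\rfloor\ge P$. Hence the capacities $\bar\alpha c$ carry $n=\lceil P/\lambda\rceil\le P$ paths of value $\lambda\ge P/n$, and the procedure achieves congestion at most $\bar\alpha$. Otherwise, for every $\delta\in(0,1]$,
$$\langle\omega_\delta\rangle\ge\kappa,\qquad\text{where}\quad\omega_\delta(f)=\frac1\delta\int_1^{1+\delta}(f\bmod\lambda)\,d\lambda.\tag{10}$$

**Lemma 5.1** For $f>0$, we have $\omega_\delta(f)\le\frac12+\frac\delta4+\frac{(1+\delta)^3}{8\delta f}$.

**Proof** Write $f\bmod\lambda=\lambda/2+\lambda\beta(f/\lambda)$, where $\beta(x)=x-\lfloor x\rfloor-1/2$. The first term averages to $1/2+\delta/4$. Substituting $x=f/\lambda$ turns the integral of the second term into
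$$\int_{f/(1+\delta)}^f f^2x^{-3}\beta(x)\,dx .$$
The weight $f^2x^{-3}$ is positive and decreasing, with maximum $(1+\delta)^3/f$. The integral of $\beta$ over any interval is at most $1/8$. The second mean value theorem gives the bound. ■

### 5.2 Procedure Two-Values

The parameters are $0<\sigma<1\le\tau\le T$, where $\tau$ and $T$ are multiples of $\sigma$. For a congestion value $\alpha$, let $u_e=\sigma\lfloor\min\{\alpha c_e,2P\}/\sigma\rfloor$. The procedure tries every point $\alpha=i\sigma/c_e$, $1\le i\le2P/\sigma$. At each point, it uses linear programming to look for two flows $y,z$ of nonnegative value such that
$$
\begin{aligned}
&y_e=0,\quad z_e\le u_e &&\text{if } u_e<T,\\
&y_e+z_e\le u_e-\tau &&\text{if } u_e\ge T,\\
&|y|+|z|\ge P,\qquad \sigma P+(1-\sigma/\tau)|y|\ge P .
\end{aligned}
$$

Given such flows, round each $y_e$ up to a multiple of $\tau$, and route $A=\lceil|y|/\tau\rceil$ paths of value $\tau$ within these capacities. The capacities left in $u$ are multiples of $\sigma$ and are at least $z$. Hence they carry $\lceil|z|/\sigma\rceil$ paths of value $\sigma$.

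Keep the $P$ paths of largest value, or all paths if there are fewer. If none is discarded, the total value is at least $|y|+|z|\ge P$. If $A\ge P$, it is $\tau P\ge P$. In the remaining case it is $\sigma P+(\tau-\sigma)A\ge P$. Thus the demand is routed with congestion at most $\alpha$.

For the analysis, let $\hat f=\sigma\lfloor f/\sigma\rfloor$ and
$$h(f)=\hat f-\tau\min\{1,\hat f/T\},\qquad \ell(f)=f-h(f).$$
Let $H(f)=h(f)$ for $f\ge T$, and $H(f)=0$ otherwise.

**Lemma 5.2** If $\langle\ell\rangle\le\kappa$ and $(1-\sigma/\tau)\langle H\rangle\ge(1-\sigma)r$, then Procedure Two-Values achieves congestion at most $\bar\alpha$.

**Proof** Consider the capacities $u$ that correspond to $\bar\alpha$. They also correspond to a point $\alpha\le\bar\alpha$ that is tried. Send $h(f_i)\ge0$ along the $i$-th path, as part of $y$ if $f_i\ge T$ and as part of $z$ otherwise. The two hypotheses give the last line of the program.

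Fix a link $e$, and let $x$ be the sum of $\hat f_i$ over the paths through it. Then $x\le u_e$. If $u_e<T$, no path with $f_i\ge T$ uses $e$, and $z_e\le x$. If $u_e\ge T$, then
$$y_e+z_e\le x-\tau\min\{1,x/T\}\le u_e-\tau,$$
since $\min\{1,x/T\}$ is subadditive and the middle expression is nondecreasing in $x$. ■

### 5.3 Choosing the Parameters

**Proof of Theorem 5.1** We may assume (10), and we verify the hypotheses of Lemma 5.2.

*Case 1: $\kappa=19/20$.* Take $\sigma=3/4$, $\tau=3/2$, $T=3$ and $\omega=\omega_{1/2}$. Integration gives
$$g(f):=f-\omega(f)=\sum_{1\le j\le f}\bigl(\min\{f/j,3/2\}^2-1\bigr).$$
Thus $g=0$ on $[0,1]$, and $g=f^2-1\ge2(f-1)$ on $[1,3/2]$. On $[3/2,7]$ we have the following bounds.

| Range of $f$ | Lower bound on $g(f)$ | Upper bound on $\omega(f)$ |
|---|---|---|
| $[3/2,2]$ | $5/4$ | $3/4$ |
| $[2,3]$ | $(1+f^2)/4$ | $3/4$ |
| $[3,9/2]$ | $3/2+f^2/9$ | $3/4$ |
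| $[9/2,5]$ | $11/4+f^2/16$ | $11/16$ |
| $[5,6]$ | $7/4+41f^2/400$ | $11/16$ |
| $[6,7]$ | $3+61f^2/900$ | $42/61$ |

For $f\ge7$, Lemma 5.1 gives $\omega(f)\le5/8+27/(32f)<3/4$. Hence $\omega(f)\le3/4$ for all $f\ge3/2$.

We claim that $\frac{13}{15}\omega+\frac2{15}\ell\le\frac{19}{20}$ everywhere. For $f<3/4$, the left side equals $f$. For $3/4\le f<3/2$, we have $h=3/8$, and the left side equals $f-\frac1{20}-\frac{13}{15}g\le\frac{19}{20}$. For $f\ge3/2$, use $\omega\le3/4$ and $\ell\le\sigma+\tau=9/4$. Averaging the claim and using (10) gives $\langle\ell\rangle\le\kappa$.

Next, we claim that $f\le1+\frac56g+\frac16H$ everywhere. For $f\le2$, we have $g\ge\frac65(f-1)$. For $2\le f\le3$, the claim follows from $5f^2-24f+29>0$. For $f\ge3$, it follows from $g\ge f-3/4$ and $H\ge f-9/4$. Since $\langle g\rangle\le r$ by (10), averaging gives $\langle H\rangle\ge r-3/10\ge r/2$. This is the second hypothesis.

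*Case 2: $\kappa=2/3+2/m$, where $m=\lfloor r^{1/4}\rfloor\ge8$.* Take $\delta=\sigma=1/m$, $\tau=1+\delta$, $T=m^2$ and $\omega=\omega_\delta$. Then $\ell(f)\le2\delta+\min\{1,f/m^2\}$.

We claim that $\frac23\omega+\frac13\ell\le\frac23+2\delta$ everywhere. For $f\le2m$, use $\omega\le1+\delta$ and $\ell\le4\delta$. For $f\ge2m$, Lemma 5.1 bounds the left side by
$$\frac13+\frac{5\delta}6+\Bigl(\frac{2m}{3f}+\frac13\min\{1,f/m^2\}\Bigr).$$
The term in parentheses is convex on $[2m,m^2]$, equals $1/3+2\delta/3$ at both ends, and decreases beyond $m^2$. This proves the claim, and (10) again gives $\langle\ell\rangle\le\kappa$.

Finally, $H(f)\ge f-T$ for all $f$. As $r\ge m^4$, we get $\langle H\rangle\ge r-m^2\ge(1-\delta^2)r$. Since $1-\sigma/\tau=1/(1+\delta)$, the second hypothesis holds as well. ■

## 6. Future Research

The results above are upper bounds. We do not claim that they are tight, and we have not evaluated the algorithms experimentally.

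**Dependence on K**

Corollary 3.1 has a running time of fixed degree, but uses $K^4$ paths per scale. Theorem 4.2 is linear in $K$, but its degree grows with $K$ and $1/\varepsilon$. It remains open whether $O(K\log(1/\varepsilon))$ paths, or even $o(K/\varepsilon)$ paths for all $K$, can be achieved in polynomial time when $K$ is part of the input.

**Dependence on the capacities**

The term $\log C$ in Corollary 3.2 arises because Algorithm SR resolves the capacities one scale at a time. It would be of interest to remove it while keeping $K$ part of the input.

**Restrictions on path quality**

Our rounding steps recombine segments of different paths, and so they do not preserve path lengths. Combining a logarithmic trade-off with the end-to-end weight restrictions of [1] requires a different argument.

## References

[1] R. Banner and A. Orda, "Multipath Routing Algorithms for Congestion Minimization", IEEE/ACM Transactions on Networking, vol. 15, 2007. Statement numbers refer to the authors' Technion manuscript.

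[2] G. Baier, E. Köhler and M. Skutella, "The k-Splittable Flow Problem", Algorithmica, vol. 42, pages 231–248, 2005.

[3] R. Koch and I. Spenke, "Complexity and Approximability of k-Splittable Flows", Theoretical Computer Science, vol. 369, 2006.

[4] R. Koch, M. Skutella and I. Spenke, "Maximum k-Splittable s,t-Flows", Theory of Computing Systems, vol. 43, 2008.

[5] T. Hartman, A. Hassidim, H. Kaplan, D. Raz and M. Segalov, "How to Split a Flow?", In Proceedings of IEEE INFOCOM, pages 828–836, 2012.

[6] A. Grigorjew, W. Jiamjitrak, B. Mumey and A. I. Tomescu, "Parameterised Approximation and Complexity of Minimum Flow Decompositions", arXiv:2409.20278, 2024.

[7] S. G. Kolliopoulos and C. Stein, "Approximation Algorithms for Single-Source Unsplittable Flow", SIAM Journal on Computing, vol. 31, 2002.

[8] M. Skutella, "Approximating the Single Source Unsplittable Min-Cost Flow Problem", Mathematical Programming, vol. 91, 2002.

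[9] S. Assadi, E. Emamjomeh-Zadeh, A. Norouzi-Fard, S. Yazdanbod and H. Zarrabi-Zadeh, "The Minimum Vulnerability Problem", Algorithmica, vol. 70, 2014.

[10] J.-C. Picard and M. Queyranne, "On the Structure of All Minimum Cuts in a Network and Applications", Mathematical Programming Study, vol. 13, 1980.

[11] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, "Network Flows: Theory, Algorithms, and Applications", Prentice Hall, 1993.

[12] M. Grötschel, L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization", Springer, 1988.
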